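# Guiding Selfish Learners by Their True Errors: Exact Potentials and the Littlestone Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $n$ selfish agents decides whether to add its sample to a common pool, trading accuracy against privacy. Noarov and Rao guide such agents toward collaboration when they share one distribution and one sample size, and their errors are replaced by an Occam bound. We let agents respond to their true expected errors, with different distributions and sample sizes. We ask which hypothesis classes admit a learning algorithm that keeps the average cost near optimal after guidance ends. In the realizable case, these are exactly the classes of finite Littlestone dimension $L$.

If every sample size is at least 11 times the VC dimension, we construct a distribution-free learner whose true errors make realizable pooling an exact potential game. Up to a shared privacy term, the Learn-then-Decide protocol with a constant compliance rate then keeps the expected social cost within $O(L)$ of ideal. No learner can guarantee $o(L)$. With noisy labels, a common best hypothesis and $W$ examples in total, a learner that may abstain achieves $O(\sqrt{LW})$, which is also tight in the worst case. Our learners make some errors on purpose, and we do not claim that they are computationally efficient.

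## 1. Introduction

A collaborative learning system works only while its users agree to stay in it. When a user withdraws its data, the classifiers of the others change, and they may withdraw in turn. The learning algorithm therefore defines a game, and the operator of the system needs this game to settle in a good state.

Balcan et al. (2013) show how a central authority can bring this about in fair cost-sharing games. Under their Learn-then-Decide protocol, players try out a proposed behavior for a while and are then left alone. Noarov and Rao apply the protocol to data pooling. They observe that the Occam bound $\ln|\mathcal H|/(m|S|)$, for a pool $S$ of agents with $m$ examples each, is a fixed cost divided equally among the members. They leave two problems open. Unequal sample sizes destroy the exact potential on which the analysis rests, and label noise destroys the cost-sharing form.

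A further difficulty lies behind both. Agents experience errors, not error bounds. When distributions differ, one agent's data may help a second agent while the second's data hurt the first, so there need not be a pure equilibrium. A designer who sets monetary cost shares can restore a potential with the Shapley value (Hart and Mas-Colell, 1989; Kollias and Roughgarden, 2015). A learning algorithm seems to lack this freedom, because its errors depend on distributions that it does not know.

### 1.1. Results

We show that a learning algorithm does have this freedom, and we determine what it can achieve. Let $d$ and $L$ be the VC and Littlestone dimensions of $\mathcal H$. Errors are weighted by the sample sizes $m_i$, and pool members share a privacy cost $\Pi$. We compare social cost with the *ideal* cost of the proposed pool, in which each member gets its best hypothesis for free. In this summary, agents follow the proposal with at least constant probability while guidance lasts.

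1. **Realizable data.** If all $m_i\ge 11d$, one learner makes the game an exact potential game for every target and all distributions. After guidance ends, the expected worst excess cost over all later times is $O(L+\Pi\log n)$ (Theorems 6 and 8).
2. **Noisy data.** If the learner may abstain, at the price of an error, there is an exact potential for all sample sizes and distributions. If the agents have a common best hypothesis and $W=\sum_i m_i\ge4L$ is known, the excess is $O(\sqrt{LW}+\Pi\log n)$ (Theorem 12). Without abstention, an anonymous learner that has an exact potential for noisy pools of every size gains nothing from pooling (Theorem 15).
3. **Converse.** No learner improves the worst-case order of the terms $L$ and $\sqrt{LW}$. If $L=\infty$, every learner has realizable instances whose only equilibrium is the empty pool. That pool costs $\Omega(n)$, although a standard learner serves the full pool at cost at most $d+1$ (Theorem 13).

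Thus finite VC dimension suffices while guidance continues (Remark 7), but lasting collaboration requires online learnability (Corollary 14). Thresholds on a line already fail. In the setting of Noarov and Rao, the long-run bound is $O((\log|\mathcal H|+\Pi)\log n)$ in our units, and $L\le\log_2|\mathcal H|$.

Earlier positive results concern surrogate costs or particular estimation problems. Redko and Laclau (2019) also relate learning to fair cost sharing, and Donahue and Kleinberg (2021) bound the price of anarchy of federated mean estimation. Capitaine et al. (2024) study unraveling caused by hidden data quality, with utilities given by PAC bounds. For true PAC objectives, in games where agents choose how much to sample, Blum et al. (2021) and Procaccia et al. (2025) show that pure equilibria can fail to exist or be very inefficient. We know of no earlier distribution-free learner that gains from pooling and guarantees a pure equilibrium in true errors. The idea of degrading a model to shape incentives appears in Karimireddy et al. (2022). Our task is to make the resulting error *exactly* right without knowing the distributions.

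## 2. Definitions and the Model

**Hypothesis Classes** Fix a countable domain $X$ and a class $\mathcal H\subseteq\{0,1\}^X$ with $|\mathcal H|\ge2$. A complete binary tree with points of $X$ at its internal nodes is *shattered* if the labels along each root-to-leaf path agree with some $h\in\mathcal H$. The Littlestone dimension $L=\mathrm{Ldim}(\mathcal H)$ is the supremum of the depths of shattered trees (Littlestone, 1988). We have $1\le d\le L$. Thresholds on the rationals have $d=1$ and $L=\infty$.

For $\bar x\in X^m$, let $\mathcal H(\bar x)\subseteq\{0,1\}^m$ be the set of its labelings by $\mathcal H$. A *table* $q$ specifies, for each coordinate $k$, a probability $q_k(y_{-k})$ of predicting 1 given the other labels. Its loss is
$$\mathrm{loss}_q(y)=\sum_{k=1}^m|q_k(y_{-k})-y_k|.$$
The flipped table $1-q$ has loss $m-\mathrm{loss}_q(y)$. We use two known results.

**Lemma 1 (Haussler et al. (1994))** *For every $\bar x$, some table has loss at most $d$ on every $y\in\mathcal H(\bar x)$.*

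**Lemma 2 (Alon et al. (2021))** *If $L<\infty$, there is an online algorithm with predictions $p_t\in[0,1]$ such that every sequence of examples, of any length $\tau$, satisfies*
$$\sum_{t\le\tau}|p_t-y_t|\le\min_{h\in\mathcal H}\sum_{t\le\tau}\mathbf 1[h(x_t)\ne y_t]+C\sqrt{L\tau}.$$
*Here $C\ge1$ is an absolute constant.*

The cited theorem is for a known horizon. The doubling trick gives the form above.

**The Pooling Game** An *instance* gives each agent $i\in[n]$ a distribution $D_i$ on $X\times\{0,1\}$, a sample size $m_i\ge1$, an outside cost $c_i\ge0$ and an individual privacy cost $\pi_i\ge0$. It also specifies a bulk privacy cost $\Pi\ge0$. Agent $i$ holds $m_i$ examples from $D_i$, and all examples are independent. A *state* is the set $S$ of collaborating agents.

A *learner* receives the samples of the members of $S$, an index $i\in S$ and a query $x$. It outputs a possibly random label. An *abstaining* learner may also output $\bot$. Let $\mathrm{err}_i(S)$ be the probability, over the samples, the learner's coins and a fresh $(x,y)\sim D_i$, that the output is not $y$. Agent $i$ pays
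$$\mathrm{cost}_i(S)=\begin{cases}m_i\,\mathrm{err}_i(S)+\pi_i+\Pi/|S|&\text{if }i\in S,\\ c_i&\text{otherwise.}\end{cases}$$
The first term is the expected number of mistakes on $m_i$ future queries. The social cost is $SC(S)=\sum_i\mathrm{cost}_i(S)$. A function $\Phi$ is an *exact potential* if $\Phi(S)-\Phi(S\setminus i)=\mathrm{cost}_i(S)-c_i$ whenever $i\in S$. We write $H_k=\sum_{j\le k}1/j$.

**The Benchmark** Let $\mathrm{err}(h,D)$ be the error of $h$ on $D$, and let $b_i=\inf_{h\in\mathcal H}\mathrm{err}(h,D_i)$. The *ideal cost* of a state $B$ is
$$I(B)=\sum_{i\in B}(m_ib_i+\pi_i)+\sum_{i\notin B}c_i,\qquad I^*=\min_B I(B).$$
An instance is *realizable* if one $h\in\mathcal H$ has error zero on every $D_i$. In that case $I^*$ is a lower bound on the social cost of every state under every learner. In general, we define the *misalignment*
$$\Gamma=\inf_{h\in\mathcal H}\sum_i m_i\big(\mathrm{err}(h,D_i)-b_i\big).$$
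It vanishes if the agents have a common distribution or a common best hypothesis.

**Definition 3** *Let $K\ge1$. A learner is $K$-sharing on an instance if there are numbers $a_i\in[-m_i,m_ib_i]$ and a nondecreasing function $\Psi:2^{[n]}\to[0,K]$ such that, for all $i\in S\subseteq[n]$,*
$$m_i\,\mathrm{err}_i(S)=a_i+\Psi(S)-\Psi(S\setminus i),\qquad\sum_{j\in S}\big(\Psi(S)-\Psi(S\setminus j)\big)\le K.$$

The function $\Psi$ depends on the distributions, and the learner need not know it.

## 3. Game Dynamics

**Definition 4 (Learn-then-Decide, after Balcan et al. (2013))** *The authority proposes a state $B$, and play starts anywhere. In each of $T$ exploration steps, a uniformly random agent moves. Given the past, it takes its proposed action with probability at least $\beta$, and otherwise best-responds. At time $T$, an arbitrary set of agents commit: they take their proposed actions at once and keep them. The others then move one at a time, in any order that gives each infinitely many turns, and switch exactly when this strictly lowers their cost.*

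**Remark 5** *In this version commitments take effect immediately, and the later order of moves may be adversarial. Agents who never change their action are covered by making that action their proposal.*

**Theorem 6** *Suppose the learner is $K$-sharing on the instance. Then the game has an exact potential, and some pure Nash equilibrium costs at most $I^*+2K+\Pi H_n$. Let $\Lambda=\sum_i(c_i+\pi_i+m_i)$. For every proposal $B$ and every $T\ge(n/\beta)\ln\Lambda$, the states $S_t$ of the protocol satisfy*
$$E\Big[\sup_{t\ge T}SC(S_t)\Big]\le I(B)+3K+\frac{K+\Pi}{\beta}+\Pi H_n.$$
*Play converges, and if nobody commits, the final state is a pure Nash equilibrium.*

**Proof** Define
$$s_i(S)=\Psi(S)-\Psi(S\setminus i)+\frac{\Pi}{|S|},\qquad u_i=c_i-\pi_i-a_i,\qquad J(S)=\sum_i c_i-\sum_{i\in S}u_i.$$
A member $i$ pays $c_i-u_i+s_i(S)$. We have $J\le I$, and
$$s_i(S)\ge0,\qquad\sum_{i\in S}s_i(S)\le K+\Pi.\tag{3.1}$$
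The function $\Phi(S)=J(S)+\Psi(S)+\Pi H_{|S|}$ is an exact potential, and
$$SC(S)\le\Phi(S)+K\le J(S)+2K+\Pi H_n.\tag{3.2}$$
Any minimizer of $\Phi$ is therefore an equilibrium of the claimed cost.

To analyze exploration, let
$$A(S)=\sum_{i\in B\setminus S}\max(u_i,0)+\sum_{i\in S\setminus B}\max(-u_i,0).$$
Then $J(S)\le I(B)+A(S)$ and $A(S)\le\Lambda$. In one step, each term of $A$ disappears with probability at least $\beta/n$. A new term can appear only through a best response, and there are two cases.

- If $i\in B\cap S$ leaves, then $u_i\le s_i(S)$, so the new term is at most $s_i(S)$.
- If $i\notin B\cup S$ joins, then $u_i\ge s_i(S\cup i)\ge0$, so the new term is zero.

By (3.1), $E[A(S_{t+1})]\le(1-\beta/n)E[A(S_t)]+(K+\Pi)/n$. Hence
$$E[A(S_T)]\le e^{-\beta T/n}\Lambda+\frac{K+\Pi}{\beta}\le1+\frac{K+\Pi}{\beta}.\tag{3.3}$$
Commitments only remove terms from $A$. Every later switch strictly decreases $\Phi$, so play converges to a state in which no uncommitted agent wants to move. By (3.2), every state from time $T$ on costs at most $I(B)+A(S_T)+2K+\Pi H_n$. Take expectations and use $K\ge1$. ■

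**Remark 7** *For realizable data, finite VC dimension suffices during exploration. To serve agent $i$, replace a uniformly random one of its examples by the query, and apply the table of Lemma 1 to the whole pooled sequence. The replacement preserves the law of that sequence, so $\sum_{i\in S}m_i\,\mathrm{err}_i(S)\le d$. Thus (3.1) holds with $K=d$, $a_i=0$ and $s_i(S)=m_i\,\mathrm{err}_i(S)+\Pi/|S|$. The proof of (3.3) used no potential, so*
$$E[SC(S_T)]\le I(B)+1+(d+\Pi)(1+1/\beta).$$

## 4. Learners with an Exact Potential

**Theorem 8** *If $L<\infty$, there is a learner that depends only on $\mathcal H$, never abstains, and is $20L$-sharing on every realizable instance in which all $m_i\ge11d$.*

The proof has three ingredients. The first turns upper bounds on losses into equalities. It is a fractional relative of the orientation theorems of Hakimi (1965) and Frank and Gyárfás (1976).

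**Lemma 9 (Exact Losses)** *Let $Y\subseteq\{0,1\}^m$ and $g:Y\to\mathbb R$. If tables $q^-$ and $q^+$ satisfy $\mathrm{loss}_{q^-}\le g\le\mathrm{loss}_{q^+}$ on $Y$, then some table has loss exactly $g$ on $Y$.*

**Proof** By compactness, some table $q$ minimizes $\sum_{y\in Y}(\mathrm{loss}_q(y)-g(y))^2$. Let $U=\{y\in Y:\mathrm{loss}_q(y)>g(y)\}$, and let $e(U)$ count the pairs in $U$ that differ in exactly one coordinate. Under any table, the losses of such a pair in that coordinate sum to 1. Using $q^-$, we get $\sum_{y\in U}g(y)\ge e(U)$.

Suppose $y\in U$, and its neighbor $y'$ in coordinate $k$ is not in $U$. Then $q_k(y_{-k})=y_k$. Otherwise we could move this entry slightly toward $y_k$. That would lower the positive residual $\mathrm{loss}_q-g$ at $y$. If $y'\in Y$, it would raise the nonpositive residual at $y'$ by the same amount. In either case the sum of squares would fall.

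It follows that $\sum_{y\in U}\mathrm{loss}_q(y)=e(U)\le\sum_{y\in U}g(y)$, so $U$ is empty. The flipped table $1-q$ is a minimizer for the target $m-g$, and $1-q^+$ has loss at most $m-g$. The same argument therefore gives $\mathrm{loss}_q\ge g$. ■

The second ingredient supplies the target losses. A *batch* is a pair $(\bar x,y)$ with $y\in\mathcal H(\bar x)$. We write $\sigma+z$ for the multiset $\sigma$ with $z$ added.

**Lemma 10** *If $L<\infty$, there is a function $R$ on finite multisets of batches such that:*

1. *$0\le R(\sigma)-R(\sigma+z)\le10d$ for every $\sigma$ and every batch $z$.*
2. *For all $\sigma$ and $\bar x$, some table $q$ satisfies $\mathrm{loss}_q(y)\le R(\sigma)-R(\sigma+(\bar x,y))$ for all $y\in\mathcal H(\bar x)$.*
3. *If one $h\in\mathcal H$ labels every batch of $\sigma$ correctly, then $0\le R(\sigma)\le10L$.*

**Proof** *An online algorithm.* We start with a splitting construction from Auer and Long (1999). Keep a weighted list of subclasses, initially just $\mathcal H$ with weight 1. At a point $x$, a subclass $V$ votes for a label $y$ that maximizes $\mathrm{Ldim}(V_{x,y})$, where $V_{x,y}=\{h\in V:h(x)=y\}$ and $\mathrm{Ldim}(\emptyset)=-1$. If a nonempty $V$ votes against the true label $y$, then $\mathrm{Ldim}(V_{x,y})<\mathrm{Ldim}(V)$.

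Predict by weighted majority, and update only after a mistake. On a mistake at $(x,y)$, replace each $V$ that voted wrongly by the two classes $V_{x,y}$ and $V$, each with a quarter of its weight. This multiplies the total weight by at most $3/4$.

Suppose the algorithm makes $M$ mistakes, and $h\in\mathcal H$ mislabels $M_h$ of those $M$ examples. Follow the line of descent that passes to $V_{x,y}$ when $h(x)=y$, and to $V$ otherwise. Its classes contain $h$, so it splits at most $L+M_h$ times. Hence $4^{-(L+M_h)}\le(3/4)^M$, which gives $M\le5(L+M_h)$.

*A strategy for batches.* Now let batches arrive in sequence. Feed each batch to the algorithm in order, and stop after its $d$-th mistake on that batch. Predict as the algorithm does until then, and use the table of Lemma 1 on any remaining coordinates. The prediction at coordinate $k$ does not depend on $y_k$, so this defines a table.

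The loss on a batch is at most twice the algorithm's mistakes on it. Let $\mathrm{bad}(\omega)$ be the minimum, over $h\in\mathcal H$, of the number of batches in $\omega$ on which $h$ makes any error. A minimizing $h$ has $M_h\le d\,\mathrm{bad}(\omega)$. The total loss $\ell(\omega)$ on any sequence $\omega$ of batches thus satisfies
$$\ell(\omega)\le10L+10d\,\mathrm{bad}(\omega).\tag{4.1}$$

*Removing the order.* This strategy depends on the order of the batches, but the value of the underlying game does not (compare Rakhlin et al., 2012). Set $R_0(\sigma)=-10d\,\mathrm{bad}(\sigma)$ and
$$R_{r+1}(\sigma)=\max\Big\{R_0(\sigma),\ \sup_{\bar x}\min_q\max_{y\in\mathcal H(\bar x)}\big[\mathrm{loss}_q(y)+R_r(\sigma+(\bar x,y))\big]\Big\}.$$
We claim that $\ell(\omega)+R_r(\omega)\le10L$ for all sequences $\omega$. For $r=0$ this is (4.1). The induction step follows by taking $q$ to be the table of our strategy. Hence $R_r\le10L$. The sequence $R_r$ is nondecreasing in $r$, so it has a finite limit $R$.

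Property 1 holds for $R_0$ and is preserved by the recursion. For property 2, take a minimizing table for each $r$ and pass to a convergent subsequence. Property 3 follows from $R_0\le R\le10L$. ■

The marginals of a bounded function can have a large sum. The last ingredient prevents this by averaging, as in the integral formula for the Shapley value (Owen, 1972).

**Lemma 11 (Thinning)** *Suppose a learner satisfies $m_i\,\mathrm{err}_i(S)=a_i+G(S)-G(S\setminus i)$ for all $i\in S$, where $a_i\in[-m_i,m_ib_i]$, $G:2^{[n]}\to[0,K]$ is nondecreasing, and $K\ge1$. To serve $i$, draw $p$ uniformly from $[1/2,1]$, retain each other member independently with probability $p$, and run this learner on $i$ and the retained members. The resulting learner is $2K$-sharing.*

**Proof** Let $S_p$ contain each element of $S$ independently with probability $p$. Put
$$g_S(p)=E[G(S_p)],\qquad\delta_i(p)=E\big[G((S\setminus i)_p\cup i)-G((S\setminus i)_p)\big]\ge0.$$
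Conditioning on whether $i\in S_p$ gives $g_S(p)-g_{S\setminus i}(p)=p\,\delta_i(p)$. Differentiating the multilinear extension of $G$ gives $g_S'(p)=\sum_{i\in S}\delta_i(p)$. Define
$$\Psi(S)=2\int_{1/2}^1\frac{g_S(p)}{p}\,dp\in[0,2K].$$
Then $\Psi(S)-\Psi(S\setminus i)=2\int_{1/2}^1\delta_i(p)\,dp$, which equals $m_i\,\mathrm{err}_i(S)-a_i$ for the new learner. These differences are nonnegative, and they sum to $2(g_S(1)-g_S(1/2))\le2K$. ■

**Proof of Theorem 8** Fix $\sigma$ and $\bar x\in X^m$ with $m\ge11d$. Let $g(y)=R(\sigma)-R(\sigma+(\bar x,y))$ on $\mathcal H(\bar x)$. Lemma 10 gives a table with loss at most $g$. Flipping the table of Lemma 1 gives loss at least $m-d\ge10d\ge g$. By Lemma 9, we can fix a table $q^{\sigma,\bar x}$ with loss exactly $g$.

Regard each agent's sample as one batch, and let $\sigma_S$ be the multiset of the batches of $S$. To serve $i\in S$, pick $k\in[m_i]$ uniformly and replace the $k$-th example of $i$ by the query. This gives a sequence $\bar x$ with known labels $y_{-k}$. Predict with the entry $q_k^{\sigma,\bar x}(y_{-k})$, where $\sigma=\sigma_{S\setminus i}$.

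Together with the query's true label, the modified batch has law $D_i^{m_i}$ and is independent of $k$ and $\sigma$. Therefore
$$m_i\,\mathrm{err}_i(S)=E\big[R(\sigma_{S\setminus i})-R(\sigma_S)\big].$$
By Lemma 10 and realizability, $G(S)=R(\emptyset)-E[R(\sigma_S)]$ is nondecreasing with values in $[0,10L]$. Apply Lemma 11 with $a_i=0$. ■

With noise, every labeling can occur, and all tables have the same average loss $m/2$ over the cube. Abstention gives us back the freedom to prescribe losses.

**Theorem 12** *Let $L<\infty$ and $\eta\in(0,1/2]$. There is an abstaining learner, depending only on $\mathcal H$ and $\eta$, that is $K$-sharing on every instance, with*
$$K=\frac{C^2L}{2\eta}+8\eta W+2\Gamma.$$
*If $W\ge4L$, the choice $\eta=\sqrt{L/W}$ gives $K=O(\sqrt{LW})+2\Gamma$.*

**Proof** Now $\sigma$ is a multiset of single examples. Let $-R_0(\sigma)$ be the least number of mistakes that any $h\in\mathcal H$ makes on $\sigma$, and set
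$$R_{r+1}(\sigma)=\max\Big\{R_0(\sigma),\ \sup_x\Big[\tfrac12-\eta+\tfrac12\sum_{y\in\{0,1\}}R_r(\sigma+(x,y))\Big]\Big\}.$$
Let $\ell(\omega)$ be the loss of the algorithm of Lemma 2 on a sequence $\omega$. Then
$$\ell(\omega)-\eta|\omega|+R_r(\omega)\le\frac{C^2L}{4\eta}.$$
For $r=0$, this holds because $C\sqrt{L\tau}-\eta\tau\le C^2L/(4\eta)$. The induction step holds because any prediction has average loss $1/2$ over the two labels. So $R_r$ increases to a finite limit $R\ge R_0$, with $R(\emptyset)\le C^2L/(4\eta)$.

Write $\Delta_\sigma(x,y)=R(\sigma)-R(\sigma+(x,y))$. For every $\sigma$, $x$ and distribution $D$,
$$0\le\Delta_\sigma\le1,\qquad\Delta_\sigma(x,0)+\Delta_\sigma(x,1)\ge1-2\eta,\qquad E_D[\Delta_\sigma]\le\sup_{h\in\mathcal H}\mathrm{err}(h,D).$$
The first property holds for $R_0$ and is preserved by the recursion. The second follows by taking limits in the recursion. The third holds for $R_0$, by considering a best hypothesis for $\sigma$. It is preserved because the expectation of a supremum is at least the supremum of the expectations, and it passes to the limit by bounded convergence.

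Apply the third property to $D_i$ with its labels flipped, and combine it with the second. This gives
$$E_{D_i}[\Delta_\sigma]\ge1-2\eta-(1-b_i)=b_i-2\eta.\tag{4.2}$$

To serve $i$, pick $k\in[m_i]$ uniformly. Let $\sigma$ consist of the other members' examples and the first $k-1$ examples of $i$. On query $x$, put $\lambda_y=2\eta+(1-2\eta)\Delta_\sigma(x,y)$. Output each label $y$ with probability $1-\lambda_y$, and abstain otherwise. This is possible because $\lambda_y\in[0,1]$ and $\lambda_0+\lambda_1\ge4\eta+(1-2\eta)^2\ge1$.

The error on $(x,y)$ is exactly $\lambda_y$. Given $\sigma$, the test example has the same law as the $k$-th example of $i$, so the sum over $k$ telescopes. Writing $\sigma_S$ for all the examples of $S$, we obtain
$$m_i\,\mathrm{err}_i(S)=2\eta m_i+(1-2\eta)E\big[R(\sigma_{S\setminus i})-R(\sigma_S)\big].$$
This equals $a_i+G(S)-G(S\setminus i)$, where $a_i=m_i(b_i-2\eta)$ and
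$$G(S)=(1-2\eta)\big(R(\emptyset)-E[R(\sigma_S)]\big)+\sum_{j\in S}m_j(4\eta-b_j).$$
We have $G(\emptyset)=0$. Since $\lambda_y\ge\Delta_\sigma(x,y)$, inequality (4.2) shows that $G$ is nondecreasing. Finally, $R\ge R_0$ gives $-E[R(\sigma_S)]\le\sum_{j\in S}m_jb_j+\Gamma$. Hence $G\le C^2L/(4\eta)+4\eta W+\Gamma$, and Lemma 11 applies. ■

## 5. Limits of Guidance

The term $\Pi H_n$ is unavoidable, by the example of Anshelevich et al. (2004) in which $c_i$ is just below $\Pi/i$. We now build a similar chain of departures along a shattered tree. In the instances below, each $c_i$ is the cost of an actual learning algorithm run on agent $i$'s own sample.

**Theorem 13 (Unraveling)** *Fix any learner, abstaining or not, and any $m\ge2$. There are instances with all $m_i=m$ and $\pi_i=0$ as follows.*

*(a) For $n\le L-1$, a realizable instance with $\Pi=1$ in which, starting from the full pool, agents $n,n-1,\dots,1$ leave in turn by strict best responses. The empty pool is an equilibrium of cost at least $n/8$.*

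*(b) For $L=\infty$ and every $n$, a realizable instance with $\Pi=1$ in which only the empty pool survives iterated elimination of strictly dominated strategies. It costs at least $n/8$.*

*(c) For $n\le L$, an instance with $\Gamma=0$ and $\Pi=\sqrt m$ that unravels as in (a), to an equilibrium of cost at least $I([n])+\sqrt{nW}/16$.*

*In (a) and (b), $I([n])=0$, and the learner of Remark 7 has $SC([n])\le d+1$.*

**Proof** We define $D_1,D_2,\dots$ in order while descending a shattered tree. In (a) and (b), first give the root $x_0$ the label 0 and pass to that child. Each $D_i$ will put mass $1-1/m$ on $(x_0,0)$. Its remaining mass will lie on one other point, or on two other points with opposite labels. Call a sample *blank* if it contains only $x_0$.

The stand-alone algorithm answers 0 at $x_0$. Elsewhere it tosses a coin if its sample is blank. If instead the sample contains $(z,y)$ with $z\ne x_0$, it answers $y$ at $z$ and $1-y$ at the remaining points. Its cost is
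$$c_i=c:=\tfrac12(1-1/m)^m\in[1/8,1/2).$$

(a) Let $x_i$ be the current node. Consider the learner serving $i$ in the pool $[i]$, conditioned on a blank sample for $i$. Its output law at $x_i$ is determined by $D_1,\dots,D_{i-1}$. Choose a label $y_i$ on which it errs with probability at least $1/2$. Put mass $1/m$ on $(x_i,y_i)$, and descend along $y_i$.

Then $\mathrm{cost}_i([i])\ge c+1/i>c$, so the agents leave in the stated order. Joining the empty pool costs at least $\Pi>c$, so nobody returns.

(b) We must now defeat all pools at once. For $i\in S\subseteq[i]$, let $\varphi_S(x)$ be the probability that the learner outputs 1 at $x$ when serving $i$ in $S$, conditioned on a blank sample for $i$. These functions are determined by $D_1,\dots,D_{i-1}$. Color each point $x$ by the vector $(\lfloor n\varphi_S(x)\rfloor)_S$. There are at most $N=(n+1)^{2^n}$ colors.

From the current node, follow the 0-branches. Among the first $N+1$ nodes, some node $x$ and a later node $x'$ have the same color. Descend to $x'$ and take its 1-branch. Put mass $1/(2m)$ on each of $(x,0)$ and $(x',1)$. A tree of depth $1+n(N+1)$ suffices for all agents. All chosen labels lie on one path, so the instance is realizable.

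For every $S$ with $i\in S\subseteq[i]$,
$$\mathrm{cost}_i(S)\ge c\big(\varphi_S(x)+1-\varphi_S(x')\big)+\frac1n\ge c\Big(1-\frac1n\Big)+\frac1n>c.$$
So collaborating is strictly dominated for agent $n$, then for agent $n-1$, and so on.

(c) Start at the root, and let $\gamma=1/(4\sqrt m)$. Let $D_i$ be supported on the current node $x_i$, with label $y_i$ having probability $1/2+\gamma$. We choose $y_i$ below and descend along it. A hypothesis consistent with the path is optimal for everyone, so $b_i=1/2-\gamma$ and $\Gamma=0$.

The stand-alone algorithm takes a majority vote and breaks ties with a coin. Let $\rho\le1/2$ be its probability of missing $y_i$. The two possible sample laws have relative entropy at most $16m\gamma^2=1$. By Pinsker's inequality, $\rho\ge(1-2^{-1/2})/2>1/8$. Hence
$$c_i-mb_i=2\gamma\rho m\in[\sqrt m/16,\sqrt m/4].$$
For a uniformly random $y_i$, the samples of agents $1,\dots,i-1$ carry no information about $y_i$, and majority vote is Bayes optimal. So for some choice of $y_i$ we have $m\,\mathrm{err}_i([i])\ge c_i$, and agent $i$ strictly prefers to leave $[i]$.

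Joining the empty pool costs at least $mb_i+\sqrt m>c_i$. The cost of the empty pool exceeds $I([n])$ by at least $n\sqrt m/16=\sqrt{nW}/16$. ■

The departures in (a) and (c) are a valid run of the protocol with $B=[n]$: start at $B$, let everyone follow the proposal during exploration, and let nobody commit. Taking $n=L-1$ and $n=L$, respectively, shows that the terms $L$ and $\sqrt{LW}$ are tight.

**Corollary 14 (Characterization)** *Consider realizable instances with a common sample size $m$ and $\Pi\le1$, and fix $\beta>0$. The following are equivalent, with $o(n)$ uniform over instances.*

1. *$\mathcal H$ has finite Littlestone dimension.*
2. *For some $m\ge2$ and some learner, every instance has a pure or mixed Nash equilibrium of cost at most $I^*+o(n)$.*
3. *For some $m\ge2$ and some learner, every instance admits a proposal and a deadline $T$ for which the protocol guarantees $E[\sup_{t\ge T}SC(S_t)]\le I^*+o(n)$.*

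**Proof** If $L<\infty$, take $m=11d$ and apply Theorems 6 and 8 with a proposal that minimizes $I$. If $L=\infty$, Theorem 13(b) refutes statement 2. It also refutes statement 3, since the pool eventually empties whenever nobody commits. ■

It remains to justify abstention in Theorem 12. Call a learner *anonymous* if it is defined for pools of every size, and its output law depends only on the query, the agent's own sample and the multiset of the other members' samples. For fixed $\eta$, the learner of Theorem 12 is anonymous.

**Theorem 15** *Fix $m$. Suppose an anonymous learner never abstains, and its game has an exact potential on every instance with $\Gamma=0$ and all $m_i=m$. Then $\mathrm{err}_i(S)=\mathrm{err}_i(\{i\})$ on every such instance, for all $i\in S$.*

**Proof** Take $\Pi=0$. An exact potential makes the effects of two members $i,j\in S$ on each other equal:
$$\mathrm{err}_i(S)-\mathrm{err}_i(S\setminus j)=\mathrm{err}_j(S)-\mathrm{err}_j(S\setminus i).$$
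Call an agent *noise* if its labels are fair coins. Adding noise agents preserves $\Gamma=0$. A noise agent has error $1/2$ in every pool, so by this identity it affects nobody else's error.

Fix $j\in S\setminus i$, and add $N$ noise agents with the same marginal on $X$ as $j$. By anonymity, we may shuffle these $N+1$ samples. Compare their law with that of $N+1$ noise samples. Under the latter law, the likelihood ratio is an average of $N+1$ independent variables with mean 1 and values in $[0,2^m]$. The total variation distance therefore tends to zero as $N\to\infty$.

Agent $i$'s error is $\mathrm{err}_i(S)$ under the first law and $\mathrm{err}_i(S\setminus j)$ under the second. So these are equal. Remove the other members one at a time. ■

## 6. Discussion and Interpretation, Conclusions

Noarov and Rao use cost sharing as a model of generalization error. Our results show that a learner can make such a model exact. Their own cost function is the simplest case. Suppose all agents have the same realizable distribution and $m\ge2d$ examples each. Apply Lemma 9 with $g\equiv d$ to the pooled sequence, after replacing a uniformly random example by the query. Every member then has error exactly $d/(m|S|)$, for any VC class. The Littlestone dimension enters only because agents' distributions differ.

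The classes in Corollary 14 are also exactly those that can be learned with approximate differential privacy (Alon et al., 2019; Bun et al., 2020). Our learners are not themselves designed to be private.

The results have limitations. Agents report their data truthfully and use the predictions they receive. An agent who corrects the learner's deliberate errors is playing a different game. We bound neither the cost of computing the functions $R$ nor the number of moves needed to reach an exact equilibrium, although the cost guarantee holds throughout those moves.

Two questions remain open. We do not know whether the $O(L)$ bound survives when agents hold far fewer than $d$ examples each. Also, for finite $L$, our matching lower bounds use a worst-case order of moves, so the exact dependence of the *best* equilibrium's cost on $L$ is undetermined.

## References

N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor, and E. Yogev. Adversarial laws of large numbers and optimal regret in online classification. In *STOC*, 2021.

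N. Alon, R. Livni, M. Malliaris, and S. Moran. Private PAC learning implies finite Littlestone dimension. In *STOC*, 2019.

E. Anshelevich, A. Dasgupta, J. Kleinberg, É. Tardos, T. Wexler, and T. Roughgarden. The price of stability for network design with fair cost allocation. In *FOCS*, 2004.

P. Auer and P. M. Long. Structural results about on-line learning models with and without queries. *Machine Learning*, 36, 1999.

M.-F. Balcan, A. Blum, and Y. Mansour. Circumventing the price of anarchy: Leading dynamics to good behavior. *SIAM Journal on Computing*, 42(1), 2013.

A. Blum, N. Haghtalab, R. L. Phillips, and H. Shao. One for one, or all for all: Equilibria and optimality of collaboration in federated learning. In *ICML*, 2021.

M. Bun, R. Livni, and S. Moran. An equivalence between private classification and online prediction. In *FOCS*, 2020.

A. Capitaine, E. Boursier, A. Scheid, E. Moulines, M. I. Jordan, E.-M. El-Mhamdi, and A. Durmus. Unravelling in collaborative learning. arXiv:2407.14332, 2024.

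K. Donahue and J. Kleinberg. Optimality and stability in federated learning: A game-theoretic approach. In *NeurIPS*, 2021.

A. Frank and A. Gyárfás. How to orient the edges of a graph? In *Combinatorics* (Keszthely), 1976.

S. L. Hakimi. On the degrees of the vertices of a directed graph. *Journal of the Franklin Institute*, 279, 1965.

S. Hart and A. Mas-Colell. Potential, value, and consistency. *Econometrica*, 57(3), 1989.

D. Haussler, N. Littlestone, and M. K. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 115(2), 1994.

S. P. Karimireddy, W. Guo, and M. I. Jordan. Mechanisms that incentivize data sharing in federated learning. Preprint, 2022.

K. Kollias and T. Roughgarden. Restoring pure equilibria to weighted congestion games. *ACM Transactions on Economics and Computation*, 3(4), 2015.

N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2, 1988.

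G. Noarov and R. Rao. Guiding selfish learners toward social optimum. Project report, Princeton University.

G. Owen. Multilinear extensions of games. *Management Science*, 18(5), 1972.

A. D. Procaccia, H. Shao, and I. Shapira. Incentives in federated learning with heterogeneous agents. arXiv:2509.21612, 2025.

A. Rakhlin, O. Shamir, and K. Sridharan. Relax and randomize: From value to algorithms. In *NIPS*, 2012.

I. Redko and C. Laclau. On fair cost sharing games in machine learning. In *AAAI*, 2019.
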